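\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BZ}{{\mathbb Z}}
\newcommand{\TT}{\tilde\tau}
\newcommand{\AR}{{\cal A}}
\newcommand{\HR}{{\cal H}}
\newcommand{\LR}{{\cal L}}
\newcommand{\OR}{{\cal O}}
\newcommand{\pl}{\partial}
\newcommand{\al}{\alpha}
\newcommand{\lb}{\lambda}
\newcommand{\sg}{\sigma}
\newcommand{\vp}{\varphi}
\newcommand{\el}{{\rm ell}}
\newcommand{\CT}{\operatorname{CT}}
\newcommand{\Res}{\operatorname{Res}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Two-Toda $\tau$-functions which vanish along $s=-t$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adler, Shiota and van Moerbeke showed that a 2-Toda $\tau$-function with
the symmetry $\tau_n(t,s)=(-1)^n\tau_n(-s,-t)$ satisfies factorization
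identities in terms of Pfaffian $\tau$-functions. We assume only that one
component $\tau_N$, not identically zero, vanishes along $s=-t$. We prove
that, up to a shift of the index and a gauge transformation, $\tau$ then
either has this symmetry or belongs to an explicit family attached to
Weierstrass cubics, possibly singular. The second case is excluded if
$\tau_{N+2}$ also vanishes along $s=-t$, or if the lattice is semi-infinite.
No genericity is assumed.
\end{abstract}

\tableofcontents

\setcounter{section}{-1}
\section{Introduction}

Let $\tau=(\tau_n(t,s))_{n\in\BZ}$ be a $\tau$-function of the
two-dimensional Toda (2-Toda) lattice \cite{UT}, i.e., a sequence of formal
power series in $t=(t_1,t_2,\dots)$ and $s=(s_1,s_2,\dots)$ satisfying the
bilinear identities (\ref{bil}) below. Semi-infinite lattices are included
by putting $\tau_n=0$ for $n<0$. The basic example is
\begin{equation}
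\tau_n(t,s)=\det\Bigl(e^{\sum t_k\Lambda^k}\,M\,
e^{-\sum s_k(\Lambda^\top)^k}\Bigr)_{0\le i,j<n},\qquad \tau_0=1,
\label{det}
\end{equation}
where $M=(\mu_{ij})_{i,j\ge0}$ is a complex matrix and
$\Lambda=(\delta_{i,j-1})$. For skew-symmetric $M$ one has
\begin{equation}
\tau_n(t,s)=(-1)^n\tau_n(-s,-t)\quad\mbox{for all $n$, $t$, $s$},
\label{skew}
\end{equation}
and we call any $\tau$-function with this property {\em skew}.
Adler, Shiota and van Moerbeke \cite[Theorem 2.2]{ASvM} proved that a skew
$\tau$-function satisfies\footnote{
Here $[\al]=(\al,\al^2/2,\al^3/3,\dots)$. The roots $\TT_{2n}$ may be taken
in an algebraic closure of the fraction field of $\BC[[t]]$, shifts being
defined by Taylor's formula. Their signs are chosen successively so that
$(\pl\tau_{2n+1}/\pl t_1)(t,-t)=\TT_{2n}\TT_{2n+2}$.}
\begin{equation}
\begin{aligned}
\tau_{2n}(t+[\al]-[\beta],-t)&=\TT_{2n}(t)\,\TT_{2n}(t+[\al]-[\beta]),\\
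\tau_{2n+1}(t+[\al]-[\beta],-t)&=(\al-\beta)\,\TT_{2n}(t-[\beta])\,
\TT_{2n+2}(t+[\al]),
\end{aligned}
\label{fact}
\end{equation}
where $\TT_{2n}(t)=\tau_{2n}(t,-t)^{1/2}$. From this they derived the bilinear
identities of the Pfaff lattice \cite{AHvM}, also known as the DKP
hierarchy \cite{KvdL}.

Van de Leur and Orlov \cite{vdLO} explained the square root by means of
fermions and extended it to the large BKP hierarchy. Balogh, Harnad and
Hurtubise \cite{BHH} and Harnad and Orlov \cite{HO} obtained general bilinear
expansions of determinants in Pfaffians. In all this work the symmetry, or
an orthogonal structure expressing it, is given in advance. For the reduction
of type C of the KP hierarchy, Krichever and Zabrodin \cite{KZ1} recovered the
symmetry from a single equation on $\tau$; see \cite{KZ2} for a Toda version.
We know of no earlier result of this kind for the Pfaff lattice.

The most visible consequence of (\ref{skew}) is that the odd $\tau_n$ vanish
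along $s=-t$, so that the flow runs inside a deeper stratum of the Borel
decomposition. This paper determines {\em all\/} the ways in which this can
happen. We replace (\ref{skew}) by the assumption that, for {\em one\/}
index $N$,
\begin{equation}
\tau_N(t,-t)\equiv0,\qquad\tau_N(t,s)\not\equiv0.
\label{hyp}
\end{equation}
Shift the index so that $N=1$. Our main result, theorem~\ref{main}, says that
exactly one of the following holds.

\begin{itemize}
\item[(i)] {\em The Pfaff case.} For some linear form
$\gamma(t)=\sum\gamma_kt_k$, the $\tau$-function $e^{\gamma(t+s)}\tau$ is
skew, and so satisfies (\ref{fact}) for all $n$.
\item[(ii)] {\em The elliptic case.} Up to a gauge factor
$c\,\kappa^ne^{\gamma(t)+\delta(s)}$, with $\gamma$, $\delta$ linear,
\begin{equation}
\tau_n(t,s)=E_n(t,s)\,\sg\bigl((1-n)a+V(t+s)\bigr),\qquad\wp'(a)\ne0.
\label{ell0}
\end{equation}
Here $\sg$ and $\wp$ are the Weierstrass functions of a possibly singular
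cubic, $V$ is a linear form, and $E_n$ is an explicit exponential of a
quadratic expression.
\end{itemize}
Every solution (\ref{ell0}) satisfies (\ref{hyp}) with $N=1$, so the list
cannot be shortened. In case (ii), $\tau_n(t,-t)$ vanishes exactly when
$(n-1)a$ is zero in the group of the cubic. Consequently,
{\em under (\ref{hyp}), the identities (\ref{fact}) hold up to gauge and shift
of the index if and only if $\tau_{N+2}(t,-t)$ vanishes as well, and this is
automatic for semi-infinite lattices} (corollary~\ref{cor}).

The proof has three steps. In section~3 we show that the zero in (\ref{hyp})
is simple, and that the wave function and its adjoint at the site $N$ agree
along $s=-t$, up to an exchange of components, a sign and a factor $\rho$.
In section~4 we show that either $\rho$ is independent of time, or the wave
function is a pure exponential in the times. In section~5 these alternatives
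become (i) and (ii). We use Sato's method of working with the span of the wave
functions (see \cite{SW}), the evaluation of bilinear identities at shifts by
$[\al]$ and $[\beta]$ as in \cite{ASvM}, and the classical passage from
stationary flows to the ring of a curve (see \cite{Mul}). Showing that a ratio
like $\rho$ is constant is also a step in \cite{KZ1}. The solutions
(\ref{ell0}) are not new in themselves: they are genus one cases of
Krichever's construction \cite{K1}. What is new is that they are the only
alternative to the Pfaff lattice.

We end with two examples. If $M$ has rank at least $N\ge1$, the determinant
(\ref{det}) of size $N$ vanishes along $s=-t$ only when $N$ is odd and $M$ is
skew-symmetric. A quasiperiodic solution attached to a smooth curve of genus
at least $2$ satisfies (\ref{hyp}) only when it comes from the Prym
construction of \cite[section 6.2]{ASvM}.

\section{The 2-Toda lattice and its bilinear identities}

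Put $\xi(t)=\sum_{k\ge1}t_ku^{-k}$, and let $\CT$ denote the constant term
in $u$. Pairs $f=(f^+,f^-)$ of series in $u$ are multiplied componentwise, and
$$
\langle f,g\rangle:=\CT(f^+g^+-f^-g^-),\qquad Jf:=(f^-,-f^+).
$$
We use the wave functions with their denominators cleared:
\begin{equation}
\begin{aligned}
w_n&=\bigl(u^{-n}\tau_n(t-[u],s)e^{\xi(t)},\
u^{n}\tau_{n+1}(t,s-[u])e^{\xi(s)}\bigr),\\
w_n^*&=\bigl(u^{n}\tau_{n+1}(t+[u],s)e^{-\xi(t)},\
u^{-n}\tau_n(t,s+[u])e^{-\xi(s)}\bigr).
\end{aligned}
\label{wave}
\end{equation}
A {\em $\tau$-function\/} is a sequence $\tau_n\in\BC[[t,s]]$ such that
\begin{equation}
\langle w_n(t,s),w_m^*(t',s')\rangle=0\quad\mbox{for all $n,m\in\BZ$}.
\label{bil}
\end{equation}
This is \cite[(1.12)]{ASvM}, with $u=z^{-1}$ near $z=\infty$ and $u=z$ near
$z=0$.

The identities (\ref{bil}) are preserved by shifts of the index and by the
{\em gauge transformations}
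\begin{equation}
\tau_n\mapsto c\,\kappa^ne^{\gamma(t)+\delta(s)}\tau_n,\qquad
c,\kappa\in\BC^*,\quad\gamma,\delta\mbox{ linear forms}.
\label{gauge}
\end{equation}
Indeed, up to scalar factors, (\ref{gauge}) multiplies $w_n$ by
$(e^{-\gamma([u])},\kappa e^{-\delta([u])})$ and $w_n^*$ by
$(\kappa e^{\gamma([u])},e^{\delta([u])})$. A linear form $\gamma$ is
determined by $\gamma([u])$, which can be any element of $u\BC[[u]]$.
Bilinear forms are specified in the same way. The identities (\ref{bil})
are also preserved by
$$
\tau_n^\dagger(t,s):=(-1)^n\tau_n(-s,-t),
$$
because
\begin{equation}
w_n^\dagger(t,s)=(-1)^nJw_n^*(-s,-t),\quad
w_n^{\dagger*}(t,s)=-(-1)^nJw_n(-s,-t).
\label{dagger}
\end{equation}
Thus $\tau$ is skew when $\tau^\dagger=\tau$.

Let $K$ be the fraction field of $\BC[[x_1,x_2,\dots]]$, let
$\pl_j=\pl/\pl x_j$, and put\footnote{
As usual, $\tilde\pl=(\pl_1,\frac12\pl_2,\frac13\pl_3,\dots)$ and
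$\sum p_k(t)z^k=\exp\sum t_kz^k$.}
$$
T_\al R:=R(x-[\al])=\sum_{k\ge0}\al^kp_k(-\tilde\pl)R.
$$
We call $R$ {\em constant\/} if it does not depend on $x$; it may depend on
other variables. If $T_\al R=R$, then $\pl_kR=0$ by induction on $k$, so $R$
is constant. Applying this to $\pl_jR/R$, we see that $\pl_jR/R$ is constant
whenever $T_\al R/R$ is.

\begin{lemma}\label{axis}
Let $R(t,u)$ and $S(t',u)$ be formal power series, possibly involving further
variables. If $\CT\,e^{\pm\xi(t-t')}RS=0$ for one choice of the sign, then
$R=0$ or $S=0$.
\end{lemma}

\begin{proof}
Otherwise let $R_iu^i$ and $S_ju^j$ be the lowest terms in $u$.
Apply $\pl/\pl t_{i+j}$ if $i+j>0$, and then put $t'=t$. This gives
$R_i(t)S_j(t)=0$, a contradiction.
\end{proof}

\begin{lemma}\label{mixed}
Let $\tau$, $\hat\tau$ be $\tau$-functions with $\tau_1\ne0$. If
$\langle w_n(t,s),\hat w_m^*(t',s')\rangle=0$ for all $n$, $m$, then
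$\hat\tau=c\tau$ for some $c\in\BC$.
\end{lemma}

\begin{proof}
For $n=1$, $m=0$, $s'=s$ and $t'=t-[\al]$, the hypothesis reads
$$
\tau_1(t-[\al],s)\hat\tau_1(t,s)=\tau_1(t,s)\hat\tau_1(t-[\al],s),
$$
so $\hat\tau_1/\tau_1$ is independent of $t$. The choice $n=0$, $m=1$, $t'=t$,
$s'=s-[\al]$ shows that it is independent of $s$. Hence
$\hat\tau_1=c\tau_1$.

Put $\eta=\hat\tau-c\tau$. By linearity, the adjoint wave functions formed
from $\eta$ are orthogonal to all $w_n$. If $\eta_m=0$ with $m\ge1$, the
$m$th of them has only a first component. Pairing it with $w_1$ and using
lemma~\ref{axis}, we get $\eta_{m+1}=0$. If $\eta_{m+1}=0$ with $m\le0$, it has
only a second component, and pairing it with $w_0$ gives $\eta_m=0$.
Since $\eta_1=0$, we conclude that $\eta=0$.
\end{proof}

\section{Elliptic $\tau$-functions}

Let $\sg$, $\zeta$, $\wp$ be the Weierstrass functions with arbitrary
invariants $g_2,g_3\in\BC$; the cubic may be singular. Fix $a\in\BC$ with
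$\sg(a)\ne0$, and a formal power series $v=v(u)=u+O(u^2)$. Write
$v_\al=v(\al)$. Define linear forms $V$, $l$, $\bar l$ and bilinear forms
$G$, $H$ by
\begin{gather*}
V([\al])=v_\al,\qquad
e^{l([\al])}=\frac{\sg(a)\sg(v_\al)}{\al\,\sg(a-v_\al)},\qquad
e^{\bar l([\al])}=\frac{\al\,\sg(a+v_\al)}{\sg(a)\sg(v_\al)},\\
e^{G([\al],[\beta])}=
\frac{\al\beta\,\sg(v_\al-v_\beta)}{(\al-\beta)\sg(v_\al)\sg(v_\beta)},\qquad
e^{H([\al],[\beta])}=
\frac{\sg(a)\sg(a-v_\al+v_\beta)}{\sg(a-v_\al)\sg(a+v_\beta)},
\end{gather*}
and set
\begin{equation}
\begin{aligned}
E_n(t,s)&=\bigl(-\sg(a)^2\bigr)^{-n(n-1)/2}
e^{\frac12G(t,t)+\frac12G(s,s)+H(t,s)+nl(t)+n\bar l(s)},\\
\tau_n^\el(t,s)&=E_n(t,s)\,\sg\bigl((1-n)a+V(t+s)\bigr).
\end{aligned}
\label{ell}
\end{equation}
This is the genus one case of the usual theta function formula; compare
\cite{K1} and \cite[section 6.2]{ASvM}. We verify it directly, since singular
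cubics and formal $v$ are needed.

\begin{theorem}\label{ellthm}
The sequence $\tau^\el$ is a $\tau$-function. None of its components is zero,
and $\tau_n^\el(t,-t)\equiv0$ if and only if $\sg((n-1)a)=0$.
\end{theorem}

\begin{proof}
Only (\ref{bil}) needs proof. Each Taylor coefficient of its left hand side is
holomorphic in $(g_2,g_3,a)$ and polynomial in the coefficients of $v$.
So we may assume that the cubic is smooth and $v$ is a polynomial.
It suffices to take $t-t'=\sum_i[\al_i]$ and $s-s'=\sum_j[\beta_j]$, with
arbitrarily long finite sums. Put
$$
d=m+1-n,\qquad z_1=(1-n)a+V(t+s),\qquad z_2=-ma+V(t'+s'),
$$
and
$$
f(z)=\frac{\sg(z)^{d-2}}{\sg(a-z)^d}\,\sg(z_1-z)\sg(z_2+z)
\prod_i\frac{\sg(z)}{\sg(z-v_{\al_i})}
\prod_j\frac{\sg(a-z)}{\sg(a+v_{\beta_j}-z)}.
$$
Substitute (\ref{ell}) into (\ref{wave}), and use
\begin{gather*}
e^{G([u],[u])}=\frac{u^2v'(u)}{\sg(v)^2},\qquad
e^{\xi([\al])-G([\al],[u])}=\frac{\sg(v_\al)\sg(v)}{\al\,\sg(v-v_\al)},\\
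\frac{E_{n+1}(t,s)E_m(t',s')}{E_n(t,s)E_{m+1}(t',s')}
=\bigl(-\sg(a)^2\bigr)^{d-1}e^{l(t-t')+\bar l(s-s')}.
\end{gather*}
The result is
$$
w_n^+w_m^{*+}\frac{du}u=c\,f(v)\,dv,\qquad
w_n^-w_m^{*-}\frac{du}u=-c\,f(a+v)\,dv,
$$
with the common factor
$$
c=E_n(t,s)E_{m+1}(t',s')\,\sg(a)^d\prod_i\frac{\sg(v_{\al_i})}{\al_i}
\prod_j\frac{\sg(a+v_{\beta_j})}{\sg(a)}.
$$
After removing $c$, we may regard $\al_i$, $\beta_j$ and $V(t'+s')$ as small
complex numbers. Then (\ref{bil}) says that the residues of $f$ near $0$ and
near $a$ add up to zero. These are all the poles of $f$ modulo periods, and $f$
is elliptic because $z_1-z_2=da+\sum v_{\al_i}+\sum v_{\beta_j}$.
The residue theorem ends the proof.
\end{proof}

The function $F(z):=\zeta(z)+\zeta(a-z)-\zeta(a)$ satisfies $F(z+a)=F(-z)$ and
the classical equation
\begin{equation}
(F')^2=F^4-6\wp(a)F^2+4\wp'(a)F+g_2-3\wp(a)^2,
\label{ode}
\end{equation}
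as one checks from
$F=z^{-1}+\wp(a)z-\frac12\wp'(a)z^2+(\wp(a)^2-g_2/10)z^3+\cdots$.

\begin{lemma}\label{ellwave}
For $\tau^\el$, the pair $\vp^\el=-w_1(x,-x)/E_1(x,-x)$ satisfies
$\pl_j\vp^\el=\lb_j^\el\vp^\el$ with $\lb_j^\el\in\BC((u))^2$. The $\lb_j^\el$
generate the algebra $\BC[\lb,d\lb/dv]$, where $\lb=(F(v),F(-v))$.
\end{lemma}

\begin{proof}
By (\ref{ell}),
$$
\frac{\vp^\el(x)}{\vp^\el(0)}=\Bigl(e^{\xi(x)-G(x,[u])+H([u],x)},\
e^{-\xi(x)+G(x,[u])-H(x,[u])+l(x)-\bar l(x)}\Bigr),
$$
which has the form $\exp\sum x_j\lb_j^\el$. At $x=[\al]$ it equals
$$
\frac{\sg(a)\sg(v_\al)}{\al\,\sg(a+v_\al)}\bigl(\Phi(v),\Phi(v+a)\bigr),
\qquad\Phi(z)=\frac{\sg(z)\sg(a-z+v_\al)}{\sg(z-v_\al)\sg(a-z)}.
$$
Taking the logarithmic derivative in $\al$ gives
$$
\sum_{j\ge1}\lb_j^\el\al^{j-1}
=v'(\al)\bigl(F(v-v_\al),F(v_\al-v)\bigr)+c(\al)(1,1),
$$
with $c(\al)\in\BC[[\al]]$. So the $\lb_j^\el$ and $1$ span the same space as
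$1$, $\lb$ and the derivatives of $\lb$ in $v$. By (\ref{ode}), all these
derivatives lie in $\BC[\lb,d\lb/dv]$.
\end{proof}

\section{Two-Toda $\tau$-functions vanishing along $s=-t$}

In sections 3 and 4, $\tau$ is any $\tau$-function such that
\begin{equation}
\tau_1(x,-x)=0,\qquad\tau_1\ne0.
\label{H}
\end{equation}
Write $\xi=\xi(x)$. Let $\HR$ be the space of pairs
$(e^{\xi}R^+,e^{-\xi}R^-)$, and $\HR^*$ the space of pairs
$(e^{-\xi}S^+,e^{\xi}S^-)$, with $R^\pm,S^\pm\in K((u))$. The exponentials
cancel in $\langle\ ,\ \rangle$, which therefore defines a $K$-bilinear
pairing $\HR\times\HR^*\to K$.

Let $W\subset\HR$ be the $K$-span of all the $w_n$ and all their derivatives
in $t$ and $s$, evaluated at $(x,-x)$. Define $W^*\subset\HR^*$ in the same
way from the $w_n^*$. Both spaces are stable under the $\pl_j$, and
(\ref{bil}) gives $\langle W,W^*\rangle=0$.

\begin{theorem}\label{simple}
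Under (\ref{H}), we have
\begin{equation}
\tau_0\tau_2=\Bigl(\frac{\pl\tau_1}{\pl t_1}\Bigr)^2\ne0
\quad\mbox{along $s=-t$}.
\label{nondeg}
\end{equation}
Moreover $w_1(x,-x)$ and $w_0^*(x,-x)$ are nonzero $K$-multiples of
\begin{equation}
\vp=(e^{\xi}A,\ e^{-\xi}uB)\quad\mbox{and}\quad
\vp^*=\rho\,(-e^{-\xi}uB,\ e^{\xi}A),
\label{phi}
\end{equation}
where $A,B,\rho\in K[[u]]$, $A=1+O(u)$, $\rho=1+O(u)$, and $B=b+O(u)$ with
$b\ne0$.
\end{theorem}

\begin{proof}
The wave functions might a priori vanish along $s=-t$, so we first extract
their leading terms. Put $t=x+y$, $s=-x$, and give $y_j$ the weight $j$.
Let $Q$ be the part of $\tau_1(x+y,-x)$ of lowest weight $\nu$ in $y$.
It is a polynomial in $y$, and $\nu\ge1$ by (\ref{H}). Since $Q$ depends on
$y$, the degrees $k$ and $k^*$ in $u$ of $Q(y-[u])$ and $Q(y+[u])$ are at
least $1$.

Among the monomials in $y$ occurring in the pair
$$
\bigl(u^{-1}\tau_1(x+y-[u],-x),\ u\,\tau_2(x+y,-x-[u])\bigr),
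$$
choose one of least weight $\mu$, and let $(R^+,R^-)\ne0$ be its coefficient.
The coefficient of $u^j$ in $\tau_1(x+y-[u],-x)$ has no terms of weight less
than $\nu-j$. Its part of weight $\nu-j$ is the coefficient of $u^j$ in
$Q(y-[u])$. Therefore
$$
\mu\le\nu-k,\qquad R^+=O(u^{k-1}),\qquad R^-=O(u).
$$
By the minimality of $\mu$, the coefficient of the chosen monomial in
$w_1(x+y,-x)$ is $f=(e^\xi R^+,e^{-\xi}R^-)$, so $f\in W$. The same procedure
applied to $w_0^*$ gives a weight $\mu^*\le\nu-k^*$ and an element
$$
0\ne g=(e^{-\xi}S^+,e^\xi S^-)\in W^*,\qquad S^+=O(u^{k^*}),\quad S^-=O(1).
$$

Both $R^+$ and $R^-$ are nonzero. For if $R^-=0$, the identity
$\langle f(x),w_0^*(t',s')\rangle=0$ contradicts lemma~\ref{axis}, because
$\tau_1\ne0$. If $R^+=0$, the identity
$\langle f(x),w_1^*(t',-x')\rangle=0$ does. So the products $R^\pm S^\pm$,
which are $O(u)$, are not both zero. For $j\ge1$ we have
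$$
0=\langle\pl_jf,g\rangle=\CT\,u^{-j}(R^+S^++R^-S^-),
$$
whence
\begin{equation}
R^+S^+=-R^-S^-\ne0.
\label{prod}
\end{equation}
Let $r$ be the order of this series in $u$. If $r\ge2$, then
$$
0=\langle\pl_1\pl_{r-1}f,g\rangle=\CT\,u^{-r}(R^+S^+-R^-S^-)\ne0,
$$
which is absurd. So $r=1$. It follows that $k=k^*=1$, and that
$R^+,R^-,S^+,S^-$ have orders exactly $0,1,1,0$.

Now $k=k^*=1$ means that $p_j(\pm\tilde\pl_y)Q=0$ for $j\ge2$. For $j=2$ this
gives $\pl_{y_1}^2Q=\pl_{y_2}Q=0$, and then $\pl_{y_j}Q=0$ for all $j\ge2$ by
induction. Hence $Q=c(x)y_1$ with $c=(\pl\tau_1/\pl t_1)(x,-x)\ne0$.
Thus $\nu=1$ and $\mu=\mu^*=0$, i.e., $f=w_1(x,-x)$ and $g=w_0^*(x,-x)$.
The lowest terms of $R^+,R^-,S^+,S^-$ are $-c$, $\tau_2u$, $cu$, $\tau_0$.
So (\ref{prod}) gives (\ref{nondeg}), and it gives (\ref{phi}) with
$\vp=-f/c$ and $\vp^*=g/\tau_0$.
\end{proof}

Write a nonzero element of $\HR$ as $(e^\xi R^+,e^{-\xi}ubR^-)$, and one of
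$\HR^*$ as $(-e^{-\xi}ubR^+,e^\xi R^-)$. In either case, if
$u^{-j}(c^+,c^-)$ is the lowest nonzero term of $(R^+,R^-)$, we call $j$ the
{\em level\/} and $(c^+,c^-)$ the {\em symbol\/} of the element.

\begin{lemma}\label{basis}
No nonzero element of $W$ has negative level. At levels $0$ and $1$, the
symbols of elements of $W$ are multiples of $(1,1)$ and $(1,-1)$ respectively.
The elements $\vp$, $\pl_j\vp$, $\pl_1\pl_j\vp$ $(j\ge1)$ form a $K$-basis
of $W$.
\end{lemma}

\begin{proof}
The elements $\vp$, $\pl_j\vp$, $\pl_1\pl_j\vp$ have levels $0$, $j$, $j+1$ and
symbols $(1,1)$, $(1,-1)$, $(1,1)$. Up to sign, the same holds for $\vp^*$ and
its derivatives. If two elements of $\HR$ and $\HR^*$ have levels adding up to
$1$, their pairing is $-b$ times the scalar product of their symbols.
The first two assertions now follow from $\langle W,W^*\rangle=0$.
The last follows from them by induction on the level.
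\end{proof}

\begin{corollary}\label{unique}
Two $\tau$-functions satisfying (\ref{H}) and having the same $\vp$ are
proportional.
\end{corollary}

\begin{proof}
By lemma~\ref{basis} we have $W=\hat W$, so $\langle W,\hat W^*\rangle=0$.
Putting $x=0$, we see that all Taylor coefficients of
$\langle w_n(t,s),\hat w_m^*(t',s')\rangle$ vanish. Now apply
lemma~\ref{mixed}.
\end{proof}

\section{Equations satisfied by the wave function}

\begin{theorem}\label{dich}
Assume (\ref{H}), and suppose that $\rho$ is not constant. Then there are
constant pairs $\lb_j\in\BC((u))^2$ such that
\begin{equation}
\pl_j\vp=\lb_j\vp,\qquad\lb_j=\bigl(u^{-j}+O(u),\,-u^{-j}+O(1)\bigr),
\qquad j\ge1,
\label{stat}
\end{equation}
and
\begin{equation}
\frac{\pl_j\rho}{\rho}=\frac{\pl_jb}{b}-\lb_j^+-\lb_j^-.
\label{drho}
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{phi}), the identity $\langle\vp(x+h),\vp^*(x+h')\rangle=0$ in
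$K[[h,h']]$ reads
\begin{equation}
\CT\,u\varrho\,\Bigl(e^{\xi(h-h')}A(x+h)B(x+h')
+e^{\xi(h'-h)}A(x+h')B(x+h)\Bigr)=0,
\label{two}
\end{equation}
with $\varrho=\rho(x+h')$. The bracket is symmetric in $h$ and $h'$, so
(\ref{two}) {\em also\/} holds with $\varrho=\rho(x+h)$. We compare these two
identities for two choices of $(h,h')$. Below, $x$ is suppressed, and $A(\al)$
denotes the value of $A$ at $u=\al$, etc. We use
$e^{\xi([\al])}=(1-\al/u)^{-1}$, and $\CT\,(1-\al/u)^{-1}R(u)=R(\al)$ for
every power series $R$.

\medskip\noindent{\em Step 1: $h=-[\beta]$, $h'=-[\al]$.}
After division by $\al-\beta$, (\ref{two}) becomes
\begin{equation}
\varrho(\al)\cdot T_\beta A(\al)\cdot T_\al B(\al)
=\varrho(\beta)\cdot T_\al A(\beta)\cdot T_\beta B(\beta),
\label{step1}
\end{equation}
both for $\varrho=T_\al\rho$ and for $\varrho=T_\beta\rho$.
At $\beta=0$ these two equations give
\begin{equation}
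\rho(\al)A(\al)\cdot T_\al B(\al)=b,\qquad T_\al\rho(\al)=\rho(\al).
\label{step1b}
\end{equation}
Define
$$
\omega(\al,\beta):=(T_\beta-1)\log\rho(\al).
$$
Dividing the two equations (\ref{step1}) by each other and using
(\ref{step1b}), we find $\omega(\al,\beta)=-\omega(\beta,\al)$. Hence
$$
(T_{\beta'}-1)\omega(\al,\beta)=(T_{\beta'}-1)(T_\beta-1)\log\rho(\al)
$$
is skew in $\al,\beta$ and symmetric in $\beta,\beta'$. Such a function of
three variables is zero. Therefore $\omega=\omega(\al,\beta)$ is constant.
Since $\rho$ is not constant, $\omega\ne0$.

\medskip\noindent{\em Step 2: $h=0$, $h'=-[\al]-[\beta]$.}
Put $T=T_\al T_\beta$, and let a subscript $1$ on $A$, $B$, $\rho$, $\varrho$
denote the coefficient of $u$. For $\varrho=\rho$ and for $\varrho=T\rho$,
(\ref{two}) becomes
$$
\frac{\al^2(\varrho A\,TB)(\al)-\beta^2(\varrho A\,TB)(\beta)}{\al-\beta}
=(\al+\beta)b-\al\beta\,(b\varrho_1+b\,TA_1+B_1).
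$$
Introduce
$$
X=X(\al,\beta):=\frac{T_\beta b}{b}\,\frac{A(\al)}{T_\beta A(\al)},\qquad
Y=Y(\al,\beta):=\rho_1+TA_1+\frac{B_1}b,
$$
and $\bar X:=X(\beta,\al)$. Applying $T_\beta$ to (\ref{step1b}) shows that
$(T\rho\cdot A\cdot TB)(\al)=bX$ and $T\rho(\al)=e^\omega\rho(\al)$.
The same holds with $\al$ and $\beta$ exchanged, and then $\omega$ changes sign.
So our two equations are
\begin{equation}
\begin{aligned}
\al^2e^{-\omega}X-\beta^2e^{\omega}\bar X
&=(\al-\beta)(\al+\beta-\al\beta Y),\\
\al^2X-\beta^2\bar X
&=(\al-\beta)\bigl(\al+\beta-\al\beta(Y+T\rho_1-\rho_1)\bigr).
\end{aligned}
\label{step2}
\end{equation}
By step 1, $\omega$ and $T\rho_1-\rho_1$ are constant. Apply $\pl_j$ to both
equations and subtract. After cancelling the nonzero factor $1-e^{-\omega}$,
we get $\beta^2\pl_j\bar X=-\al^2e^{-\omega}\pl_jX$. The second equation then
gives
\begin{equation}
\al(1+e^{-\omega})\,\pl_jX=-\beta(\al-\beta)\,\pl_jY.
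\label{XY}
\end{equation}
At $\al=0$ this says that $Y(0,\beta)$ is constant. Hence so are
$(T_\beta-1)A_1=Y(0,\beta)-Y(0,0)$ and
$Y(\al,\beta)=Y(0,\beta)+T_\beta(T_\al-1)A_1$. By (\ref{XY}), $X$ is constant.

Consequently $T_\beta b/b=X(0,\beta)$ and $T_\beta A/A$ are constant, as is
$T_\beta\rho/\rho$. So the logarithmic derivatives of $b$, $A$ and $\rho$ are
constant. Differentiating (\ref{step1b}) gives
$$
\frac{\pl_j\rho}\rho(\al)+\frac{\pl_jA}A(\al)
+T_\al\Bigl(\frac{\pl_jB}B(\al)\Bigr)=\frac{\pl_jb}b.
$$
Since $T_\al$ is an automorphism of $K[[\al]]$ fixing the constants,
$\pl_jB/B$ is constant too. This proves (\ref{stat}) and (\ref{drho}), with
$\lb_j=(u^{-j}+\pl_jA/A,\,-u^{-j}+\pl_jB/B)$.
\end{proof}

\section{Pfaffian versus elliptic $\tau$-functions}

We can now prove the classification.

\begin{theorem}\label{main}
Let $\tau$ be a 2-Toda $\tau$-function with $\tau_1\ne0$. Then
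$\tau_1(t,-t)\equiv0$ if and only if one of the following holds:
\begin{itemize}
\item[\rm(i)] $e^{\gamma(t+s)}\tau$ is skew for some linear form $\gamma$;
\item[\rm(ii)] $\tau$ is a gauge transform (\ref{gauge}) of the
$\tau$-function (\ref{ell}), for some data $g_2$, $g_3$, $a$, $v$ with
$\sg(a)\ne0$ and $\wp'(a)\ne0$.
\end{itemize}
The two cases exclude each other: $\tau_3(t,-t)$ vanishes identically in
case {\rm(i)}, and does not in case {\rm(ii)}.
\end{theorem}

\begin{lemma}\label{pfaffcase}
If (\ref{H}) holds and $\rho$ is constant, then {\rm(i)} holds.
\end{lemma}

\begin{proof}
The $\tau$-function $\tau^\dagger$ also satisfies (\ref{H}). By (\ref{dagger}),
$W^\dagger=JW^*$, and this space contains $J\vp^*=\rho\vp$. That element has
level $0$ and first component $e^\xi(1+O(u))$. So lemma~\ref{basis}, applied to
$\tau^\dagger$, gives $\vp^\dagger=\rho\vp$.

Define $\gamma$ by $e^{-2\gamma([u])}=\rho$. The normalized wave function of
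$e^{2\gamma(t+s)}\tau$ is also $\rho\vp$. Hence
$\tau^\dagger=c\,e^{2\gamma(t+s)}\tau$ by corollary~\ref{unique}. Since
$\tau_0^\dagger(x,-x)=\tau_0(x,-x)\ne0$ by (\ref{nondeg}), we have $c=1$.
Therefore
$(e^{\gamma(t+s)}\tau)^\dagger=e^{-\gamma(t+s)}\tau^\dagger
=e^{\gamma(t+s)}\tau$.
\end{proof}

\begin{lemma}\label{ring}
Assume (\ref{H}) and (\ref{stat}), and let
$\AR=\BC[\lb_1,\lb_2,\dots]\subset\BC((u))^2$. The only elements of $\AR$
without poles are the scalars. There are a series $v=u+O(u^2)$ and a polynomial
$P(z)=z^4+c_2z^2+c_1z+c_0$ such that $\AR=\BC[\lb,d\lb/dv]$, where $\lb^\pm$
are the unique Laurent series with
\begin{equation}
(d\lb^\pm/dv)^2=P(\lb^\pm),\qquad\lb^\pm=\pm v^{-1}+O(1).
\label{quartic}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{stat}), $\AR\vp\subset W$. If $f\in\AR$ has lowest term
$u^{-j}(c^+,c^-)$, then $f\vp$ has level $j$ and symbol $(c^+,c^-)$.
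So the restrictions of lemma~\ref{basis} apply to the lowest terms of elements
of $\AR$. The lowest terms of $\lb_1^j$ $(j\ge0)$ and $\lb_1^{j-2}\lb_2$
$(j\ge2)$ are
$$
u^{-j}(1,(-1)^j)\quad\mbox{and}\quad u^{-j}(1,-(-1)^j).
$$
By induction on the pole order, those with $j\le r$ form a basis of the
elements of $\AR$ of pole order at most $r$. For $r=0$ this is the first
assertion.

The element $\lb_2^2-\lb_1^4$ has pole order at most $3$, so it is a linear
combination of $1,\lb_1,\lb_1^2,\lb_1^3,\lb_2,\lb_1\lb_2$. Completing the square
in $\lb_2$ and translating $\lb_1$, we obtain $\lb\in\lb_1+\BC$ and
$\eta\in\lb_2+\BC\lb_1+\BC$ with
$$
\eta^2=P(\lb),\qquad\AR=\BC[\lb]\oplus\BC[\lb]\,\eta,
$$
where $P$ has the stated form. Here $\eta^\pm=\pm\sqrt{P(\lb^\pm)}$, with
$\sqrt{P(z)}=z^2+\cdots$ expanded at infinity. Define $v^\pm=u+O(u^2)$ by
$dv^\pm=-d\lb^\pm/\eta^\pm$. Then
$$
\Res_{u=0}\,(f^+dv^++f^-dv^-)=0\quad\mbox{for all $f\in\AR$}.
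$$
Indeed, for $f\in\BC[\lb]\eta$ both differentials are exact. For
$f\in\BC[\lb]$ the residues are opposite, as one sees by computing them in the
local parameters $1/\lb^\pm$. Taking $f=\lb_j$, we get
$\Res\,u^{-j}(dv^+-dv^-)=0$ for all $j\ge1$. So $v^+=v^-=:v$ and
$\eta=-d\lb/dv$, which proves (\ref{quartic}). The solutions of (\ref{quartic})
are unique, since $v=\pm\int_{\lb^\pm}^\infty dz/\sqrt{P(z)}$ is an invertible
power series in $1/\lb^\pm$.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
In case (i), all odd components vanish along $s=-t$. In case (ii),
theorem~\ref{ellthm} shows that $\tau_1$ vanishes there and that $\tau_3$ does
not, because $\sg(2a)=-\wp'(a)\sg(a)^4\ne0$.

Conversely, assume (\ref{H}). By lemma~\ref{pfaffcase} we may suppose that
$\rho$ is not constant. Then theorem~\ref{dich} and lemma~\ref{ring} apply.

We claim that $c_1\ne0$. Otherwise $P$ is even, and $\lb^-=-\lb^+$ by
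uniqueness. The derivatives $d^k\lb/dv^k$, $k\ge0$, lie in $\AR$, have pole
order $k+1$, and have opposite components. Each $\lb_j$ therefore differs from
a linear combination of them by an element of $\AR$ without poles, i.e., by a
scalar. So $\lb_j^++\lb_j^-$ is independent of $u$. By (\ref{drho}), so is
$\pl_j\rho/\rho$, which vanishes at $u=0$. Thus $\rho$ is constant, a
contradiction.

Now put
$$
X_0=-c_2/6,\quad Y_0=c_1/4,\quad g_2=c_0+3X_0^2,\quad
g_3=4X_0^3-g_2X_0-Y_0^2.
$$
Since $Y_0\ne0$, the point $(X_0,Y_0)$ is a smooth affine point of the
Weierstrass cubic with these invariants. So it equals $(\wp(a),\wp'(a))$ for
some $a$ with $\sg(a)\ne0$. Equation (\ref{quartic}) is then (\ref{ode}), and
$\lb=(F(v),F(-v))$ by uniqueness.

Form $\tau^\el$ from $g_2$, $g_3$, $a$, $v$. By lemma~\ref{ellwave}, the
$\lb_j^\el$ lie in $\AR$. They have the expansions in (\ref{stat}), because
$\vp^\el$ is normalized as in (\ref{phi}). So $\lb_j-\lb_j^\el$ is a scalar
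whose first component is $O(u)$, and $\lb_j=\lb_j^\el$. It follows that
$\vp/\vp^\el$ is a constant pair of invertible power series, the first being
$1+O(u)$. Any such pair has the form
$(e^{-\gamma([u])},\kappa e^{-\delta([u])})$. Hence a gauge transform of
$\tau^\el$ has the same $\vp$ as $\tau$, and corollary~\ref{unique} gives (ii).
\end{proof}

\begin{corollary}\label{cor}
For a $\tau$-function with $\tau_1\ne0$, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $\tau_1(t,-t)\equiv0$ and $\tau_3(t,-t)\equiv0$;
\item[\rm(b)] $e^{\gamma(t+s)}\tau$ is skew for some linear form $\gamma$;
\item[\rm(c)] $e^{\gamma(t+s)}\tau$ satisfies (\ref{fact}) for all $n$, for
some linear form $\gamma$.
\end{itemize}
If some component of $\tau$ is zero, in particular if the lattice is
semi-infinite, the condition on $\tau_3$ can be omitted from {\rm(a)}.
\end{corollary}

\begin{proof}
Theorem~\ref{main} gives (a)$\Rightarrow$(b). The implication
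(b)$\Rightarrow$(c) is \cite[Theorem 2.2]{ASvM}, and (c)$\Rightarrow$(a)
follows by putting $\al=\beta$. The last assertion holds because no component
of $\tau^\el$ is zero.
\end{proof}

\noindent{\it Remark.} The condition $\tau_N\not\equiv0$ in (\ref{hyp}) cannot
be dropped, since $\tau_{-1}=0$ for every semi-infinite lattice. In case (ii),
let $d$ be the order of the point $a$ on the cubic. The indices $n$ with
$\tau_n(t,-t)\equiv0$ form the progression $1+d\BZ$ if $d$ is finite, and
reduce to $n=1$ otherwise. Every $d\ge3$ occurs, and so does $d=\infty$.
The simplest example is $\sg(z)=z$, $v=u$, $a\ne0$, for which
$\tau_n=E_n\cdot((1-n)a+t_1+s_1)$.

\section{Examples}

\subsection{Moment matrices}

\begin{corollary}
Let $M=(\mu_{ij})_{i,j\ge0}$ be a complex matrix of rank at least $N\ge1$, and
define $\tau_n$ by (\ref{det}). Then $\tau_N(t,-t)\equiv0$ if and only if $N$
is odd and $M$ is skew-symmetric.
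\end{corollary}

\begin{proof}
Sufficiency is clear. For necessity, put $\tau_n=0$ for $n<0$.
The identities (\ref{bil}) with $n,m\ge0$ are \cite[(1.12)]{ASvM}. They hold for
every $M$, because their Taylor coefficients are polynomials in the $\mu_{ij}$.
The shifts $t\mapsto t-[u]$ and $s\mapsto s+[u]$ multiply the matrix in
(\ref{det}) by $1-u\Lambda$ and $1-u\Lambda^\top$. So $\tau_n(t-[u],s)$ and
$\tau_n(t,s+[u])$ are polynomials of degree at most $n$ in $u$. Hence, if $n$
or $m$ is negative, only negative powers of $u$ occur in (\ref{bil}), and it
holds trivially. Thus $\tau$ is a $\tau$-function.

By the Cauchy--Binet formula, $\tau_N$ is a sum of distinct products of Schur
functions in $t$ and $-s$, whose coefficients are the $N\times N$ minors of
$M$. So $\tau_N\ne0$. Corollary~\ref{cor}, after a shift of the index, gives
$$
e^{2\gamma(t+s)}\tau_n(t,s)=(-1)^{n-N+1}\tau_n(-s,-t)\quad\mbox{for all $n$}.
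$$
Since $\tau_0=1$, we get $\gamma=0$ and $N$ odd. Finally
$\tau_1=\sum\mu_{ij}p_i(t)p_j(-s)$, so the case $n=1$ gives
$\mu_{ij}=-\mu_{ji}$.
\end{proof}

\subsection{Quasiperiodic solutions}

Let $C$ be a compact Riemann surface of genus $g$, with points $p\ne q$ and
local coordinates at them, both denoted by $u$. Let $\LR$ be a line bundle of
degree $g-1$, and put $\LR^*=\omega_C\otimes\LR^{-1}$. Let $\OR$, $W_0$, $W_0^*$
be the spaces of meromorphic functions, sections of $\LR$ and sections of
$\LR^*$ with poles only at $p$ and $q$. We recall the following facts about
Krichever's construction (see \cite{K1,SW,PM} and \cite[section 6.2]{ASvM}).
Laurent expansion at $p$ and $q$, in suitable trivializations, embeds the three
spaces in $\BC((u))^2$ so that:
\begin{itemize}
\item holomorphic germs at $p$, $q$ correspond to pairs $(O(u),O(1))$ for
$\LR$, and to pairs $(O(1),O(u))$ for $\LR^*$;
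\item for $f\in W_0$ and $h\in W_0^*$, the differential $fh$ has the expansions
$f^+h^+du/u$ at $p$ and $-f^-h^-du/u$ at $q$, and $W_0$, $W_0^*$ are each
other's annihilators;
\item there is a $\tau$-function, with all $\tau_n\ne0$, such that the Taylor
coefficients at the origin of the $w_n$ span $W_0$, and those of the $w_n^*$
span $W_0^*$. Shifting its index twists $\LR$ by a multiple of $p-q$.
\end{itemize}
In \cite{ASvM}, Pfaff solutions are constructed from an involution $\iota$
without fixed points and a bundle with $\iota^*\LR\simeq\LR^*$, using Mumford's
theory of Prym varieties \cite{Mum}. The next statement is a converse.
For involutions with fixed points, characterizations of a different kind were
given by Krichever \cite{K2}.

\begin{corollary}
Suppose that $g\ge2$ and that $\tau_N(t,-t)\equiv0$ for one index $N$.
Then $C$ has an involution $\iota$ without fixed points, which exchanges $p$
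and $q$ together with their local coordinates, and $\iota^*\LR\simeq\LR^*$.
\end{corollary}

\begin{proof}
Twisting $\LR$ by a multiple of $p-q$ does not affect the conclusion, so let
$N=1$. The stabilizer of $W_0$ in $\BC((u))^2$ is $\OR$. Indeed, an element of
the stabilizer is a ratio of two sections, hence a meromorphic function, and it
can have no pole outside $\{p,q\}$. The same holds for $W_0^*$.

In case (ii) of theorem~\ref{main}, (\ref{stat}) holds and $\AR W\subset W$ by
lemma~\ref{basis}. Hence $\langle\AR W_0,W_0^*\rangle=0$, so $\AR\subset\OR$.
Among all polar parts at $p$ and $q$, those of elements of $\AR$ have
codimension $1$, while those of elements of $\OR$ have codimension $g$.
This contradicts $g\ge2$.

So we are in case (i), and (\ref{dagger}) gives $JW_0^*=\rho W_0$, where
$\rho=e^{-2\gamma([u])}$. Comparing stabilizers, we see that the exchange of
the two components preserves $\OR$. It therefore defines an involution $\iota$
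of $C$ which exchanges $p$ and $q$ and their coordinates. The bijection
$$
W_0\ni f\mapsto h=\rho\,(-f^-,f^+)\in W_0^*
$$
is $\iota$-semilinear over $\OR$ and matches the holomorphic germs at $p$
and $q$. So $\iota^*\LR\simeq\LR^*$.

The differential $fh$ has the same expansion $-\rho f^+f^-du/u$ at $p$ and at
$q$. It is therefore $\iota$-invariant, and must vanish at any fixed point $r$
of $\iota$. But $f(r)=0$ and $h(r)=0$ define two proper subspaces of $W_0$,
which cannot cover it. Hence $\iota$ has no fixed point.
\end{proof}

\end{document}
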